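# A Short Proof of Selection Consistency for Data Thinning in Poisson Factor Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Poisson factor model summarizes a large count matrix by a few latent factors, whose number must be chosen from the data. Wang et al. (2025) proposed the Information Criterion via Data Thinning (ICDT) for this purpose, and developed its selection consistency from an asymptotic expansion of an estimated covariance penalty. This article gives a short proof of consistency that needs no such expansion for overfitted models. The penalty is compared directly with the likelihood gain it has to offset, and neither quantity is evaluated. The proof uses no convergence rates for individual factors or loadings, and its only nonelementary input is a standard bound on the norm of a random matrix. Under explicit regularity conditions that allow unbounded factors, it covers the original range of dimensions and a wider range of penalty functions.

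**KEYWORDS:** Covariance penalty; Factor analysis; Model selection; Poisson thinning; Tangent space

## 1. Introduction

Large matrices of counts arise in genomics, text analysis, and the social sciences. The Poisson factor model describes such a matrix through a low-rank matrix of log-intensities. Its practical value depends on a reliable choice of the number of factors.

Information criteria are a standard way to make this choice. Bai and Ng (2002) proved their consistency for linear factor models. Chen and Li (2022) and Liu et al. (2023) treated generalized factor models, and Wang, Xu, and Wang (2026) treated a hurdle Poisson model. With $n$ samples and $p$ variables, the usual argument is that a superfluous factor raises the log-likelihood by $O_p(n+p)$, while the penalty is assumed to rise faster.

Another line of work assesses a model by splitting each count into independent training and validation parts (Oliveira, Lei, and Tibshirani 2022; Neufeld et al. 2024). Wang et al. (2025) used the gap $\hat{\mathrm{df}}_k$ between the training and validation log-likelihoods of a $k$-factor model as the penalty in their criterion, ICDT. Their main result, Theorem 2, states that ICDT selects the true number $q$ with probability tending to one. The difficulty is that the growth of this random penalty in $k$ must now be proved. Their Proposition 4 addresses it through the expansion $\hat{\mathrm{df}}_k=(k+1)p+kn+o_p(n+p)$ for $k\ge q$, up to terms free of $k$. This is a precise statement about overfitted models, whose extra factors are not identifiable. We know of no other proof of the theorem.

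In this article, we replace the expansion by three observations. First, the symmetry of thinning shows that the likelihood gain on the full data is asymptotically at most twice the gain on the training data. Second, perturbing the fits along a single direction shows that, beyond $q$, the penalty increases asymptotically by at least as much as the training gain. Third, one extra factor increases the training gain by a multiple of $n+p$, because it can fit the zeros of one row or column.

Several ingredients are borrowed. The separate treatment of underfitting and overfitting follows Bai and Ng (2002). The preliminary error bound is the spectral-norm argument of Davenport et al. (2014) and Chen and Li (2022). The tangent space and its incoherence come from matrix completion (Candès and Recht 2009). The first observation is a form of symmetrization, related to the half-sample penalties of Bartlett, Boucheron, and Lugosi (2002).

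The regularity conditions (C1)–(C3) of Wang et al. (2025), and their proofs, appear only in a supplement that was not available to us. We therefore state our own conditions, and cannot certify that theirs imply ours. All comparisons are with their main text.

## 2. Poisson Factor Model and Joint Likelihood Estimation

Let $X=(x_{ij})$ be an $n\times p$ matrix of independent counts with

$$
x_{ij}\sim\mathrm{Poisson}\{\exp(M^*_{ij})\},\qquad M^*=\mathbf 1\alpha^\top+FL^\top .
$$

The factors $F=(f_1,\ldots,f_n)^\top\in\mathbb R^{n\times q}$, loadings $L=(l_1,\ldots,l_p)^\top\in\mathbb R^{p\times q}$, and intercepts $\alpha\in\mathbb R^p$ are nonrandom. We use the normalization $F^\top\mathbf 1=0$ and $F^\top F=nI_q$. The candidate numbers of factors form a fixed finite set containing $q\ge1$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{\mathrm{op}}$ for the spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $J=I-\mathbf 1\mathbf 1^\top/n$. We call $M$ a *$k$-factor matrix* if it is the sum of some $\mathbf 1a^\top$ and a matrix of rank at most $k$, or equivalently if $\operatorname{rank}(JM)\le k$.

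Up to a constant, the joint log-likelihood is $l(M)=\sum_{i,j}(x_{ij}M_{ij}-e^{M_{ij}})$. Its supremum need not be attained, so it is customary to maximize over a compact set (Chen and Li 2022; Cui and Xu 2025). We use

$$
\mathcal M_k=\{M:\ \operatorname{rank}(JM)\le k,\ \|M\|_{\max}\le\tau\},
$$

and assume the following, where $c_0,C_0>0$ are constants.

(R1) $\lambda_{\min}(L^\top L/p)\ge c_0$ and $p^{-1}\sum_j(\alpha_j^2+\|l_j\|^2)\le C_0$.

(R2) $\|M^*\|_{\max}=o(\ln n)$.

(R3) $\|M^*\|_{\max}+1\le\tau=n^{o(1)}$.

Condition (R1) says that the factors are strong and that the loadings and intercepts are bounded on average. Condition (R2) allows unbounded factors. For example, it holds almost surely for Gaussian factors with bounded loadings and intercepts, as in Example 1 of Wang et al. (2025).

Condition (R3) concerns the estimator. Under (R2), the choice $\tau=(\ln n)^2$ always satisfies it for large $n$, and a large constant suffices when $M^*$ is bounded. Maximizers may be nonunique or lie on the boundary. Unconstrained maximizers are covered whenever they belong to $\mathcal M_k$ with probability tending to one.

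## 3. Determining the Number of Factors

Throughout, we assume (R1)–(R3) and let $n,p\to\infty$ with

$$
n=o(p^4),\qquad \ln p=o(n^{3/4}). \tag{1}
$$

Put $N=n+p$ and $m=\min(n,p)$. The symbol $\kappa$ denotes a positive, possibly random, factor that is $O_p(m^\epsilon)$ for every $\epsilon>0$. It may change at each occurrence, and $\kappa m^{-c}=o_p(1)$ for every $c>0$. Inequalities between random quantities are understood to hold with probability tending to one.

### 3.1. Training and Validation Sets via Data Thinning

Given $X$, draw $x^A_{ij}\sim\mathrm{Binomial}(x_{ij},1/2)$ independently, and set $X^B=X-X^A$. By the thinning property (Last and Penrose 2017), all entries of $X^A$ and $X^B$ are independent Poisson variables, with means $\mu_{ij}=\exp(M^*_{ij})/2$. Let

$$
l^A(M)=\sum_{i,j}\Big(x^A_{ij}M_{ij}-\tfrac12e^{M_{ij}}\Big),
$$

and define $l^B$ likewise, so that $l=l^A+l^B$. Let $\hat M^k$ and $\hat M^{A,k}$ maximize $l$ and $l^A$ over $\mathcal M_k$, chosen as measurable functions of $X$ and $X^A$, respectively. Their likelihood gains over the truth are

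$$
\tilde G_k=l(\hat M^k)-l(M^*),\qquad G_k=l^A(\hat M^{A,k})-l^A(M^*).
$$

**Proposition 1.** For $k\ge q$, we have $0\le\tilde G_k\le2G_k+o_p(N)$. For $k<q$, we have $\tilde G_k\le\kappa N-np/\kappa$.

### 3.2. Covariance Penalty

The estimated covariance penalty of Wang et al. (2025) is

$$
\hat{\mathrm{df}}_k=l^A(\hat M^{A,k})-l^B(\hat M^{A,k}).
$$

Up to a term free of $k$, it equals $d_k=\langle X^A-X^B,\hat M^{A,k}-M^*\rangle$.

We compare every $d_k$ with one random benchmark. Let $\Pi$ and $P$ be the orthogonal projections onto the column spaces of $(\mathbf 1,F)$ and $L$. The tangent space of the $q$-factor matrices at $M^*$ is

$$
T=\{H:(I-\Pi)H(I-P)=0\}.
$$

Let $E^A=X^A-\mu$ and $E^B=X^B-\mu$. Define $\langle H,H'\rangle_\mu=\sum_{i,j}\mu_{ij}H_{ij}H'_{ij}$, with norm $\|\cdot\|_\mu$. Let $Z$ be the unique element of $T$ such that

$$
\langle Z,H\rangle_\mu=\langle E^A,H\rangle\quad\text{for all }H\in T, \tag{2}
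$$

and put $z=\|Z\|_\mu^2=\langle E^A,Z\rangle$. Thus $Z$ is a weighted least squares fit to the training noise.

**Proposition 2.** There is a constant $c>0$ such that the following hold.

(a) $d_q=z+o_p(N)$ and $z=O_p(N)$.

(b) For $k>q$, $d_k\ge G_k+z/2-o_p(N)$ and $G_k\ge z/2+cN$.

(c) For $k<q$, $d_k\ge-\kappa N$.

Only lower bounds are needed when $k\ne q$, so the extra factors never have to be described.

### 3.3. Information Criterion via Data Thinning

For a penalty function $f(n,p)>0$, ICDT selects

$$
\hat q=\arg\max_k\big\{l(\hat M^k)-\hat{\mathrm{df}}_k\times f(n,p)\big\}.
$$

**Theorem 1.** Assume (R1)–(R3) and (1). If $f(n,p)\to\infty$ and $f(n,p)=O(m^{1-\gamma})$ for some $\gamma>0$, then $\mathbb P(\hat q=q)\to1$.

The case $\gamma=1/2$ has the growth conditions, penalty conditions, and conclusion of Theorem 2 of Wang et al. (2025). In particular, $f(n,p)$ may diverge arbitrarily slowly.

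The proof shows that $q$ is the unique maximizer with probability tending to one. The theorem therefore also holds when $\hat{\mathrm{df}}_k$ is averaged over a fixed number of thinnings.

## 4. Discussion

We have shown that the consistency of ICDT follows from a comparison between its two terms. Whatever an overfitted model gains by fitting noise, the thinning penalty rises by at least the same order, and any divergent multiplier then rejects the model. Since no sharp upper bound on this gain is needed, crude estimates suffice even for unbounded factors.

The result has some limitations. It neither uses nor verifies the expansion of $\hat{\mathrm{df}}_k$ for $k>q$. It concerns global maximizers, which an alternating algorithm need not find. It also does not cover unconstrained fits whose log-intensities exceed every bound allowed by (R3).

## Supplementary Materials

## A. Proofs of Theoretical Results

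### A.1. Preliminary Bounds

By (1), $m\le n\le m^4$ eventually. Hence (R2) and (R3) show that $\tau$, $\max\mu_{ij}$, and $\max\mu_{ij}^{-1}$ are at most $\kappa$. We also use $Nm/2\le np\le N^2$.

Let $\mathcal D_k=\mathcal M_k-M^*$, $\psi(x)=e^x-1-x$, and $K(\Delta)=\sum_{i,j}\mu_{ij}\psi(\Delta_{ij})\ge0$. Then

$$
g^A(\Delta):=l^A(M^*+\Delta)-l^A(M^*)=\langle E^A,\Delta\rangle-K(\Delta),
$$

and $g^B$ is defined likewise. Over $\mathcal D_k$, the matrix $\Delta_k=\hat M^{A,k}-M^*$ maximizes $g^A$, and $\tilde\Delta_k=\hat M^k-M^*$ maximizes $g^A+g^B$.

*Size of the fits.* Latała (2005) proved that any matrix $E$ with independent mean-zero entries satisfies

$$
\mathbb E\|E\|_{\mathrm{op}}\le C\Big\{\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EE_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EE_{ij}^4\Big)^{1/4}\Big\},
$$

where $C$ is universal. For $E^A$ and $E^B$, the second and fourth moments are $\mu_{ij}$ and $\mu_{ij}+3\mu_{ij}^2$. Both spectral norms are therefore at most $\kappa\sqrt N$, and, simultaneously for all $H$,

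$$
|\langle E^A,H\rangle|+|\langle E^B,H\rangle|\le\kappa\sqrt{N\operatorname{rank}(H)}\,\|H\|. \tag{A.1}
$$

Elements of $\mathcal D_k$ have rank at most $k+q+1$ and entries bounded by $2\tau$. The inequality $\psi(x)\ge x^2/(2+|x|)$, followed by (A.1) and $ab\le(a^2+b^2)/2$, gives, uniformly on $\mathcal D_k$,

$$
\|\Delta\|^2\le\kappa K(\Delta),\qquad \max\{g^A(\Delta),g^B(\Delta)\}\le\kappa N-K(\Delta)/2. \tag{A.2}
$$

Consequently, if $\Delta\in\mathcal D_k$ has $g^A(\Delta)\ge0$ or $g^B(\Delta)\ge0$, then

$$
\|\Delta\|^2+K(\Delta)\le\kappa N. \tag{A.3}
$$

For $k\ge q$ we have $0\in\mathcal D_k$, so (A.3) applies to $\Delta_k$ and $\tilde\Delta_k$.

*Incoherence.* Let $S=FL^\top=JM^*$, whose entries are bounded by $2\tau$. Then $c_0p\|f_i\|^2\le\|Lf_i\|^2\le4\tau^2p$ and $n\|l_j\|^2=\|Fl_j\|^2\le4\tau^2n$. It follows that the matrices

$$
\Pi=(\mathbf 1\mathbf 1^\top+FF^\top)/n,\quad P=L(L^\top L)^{-1}L^\top,\quad S^+=L(L^\top L)^{-1}F^\top/n
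$$

satisfy, with nonrandom $\kappa$,

$$
\|\Pi\|_{\max}\le\kappa/n,\qquad\|P\|_{\max}\le\kappa/p,\qquad\|S^+\|_{\max}\le\kappa/(np). \tag{A.4}
$$

Note that $S^+\mathbf 1=0$, $S^+M^*=P$, $\Pi M^*=M^*$, and $I-J+SS^+=\Pi$.

*A quadratic expansion.* Put $\delta=m^{-1/8}$. Call $H$ *flat* if $\|H\|_{\max}\le\kappa\delta$ and $\|H\|\le\kappa\sqrt N$. Call it *negligible* if, in addition, $\|H\|\le\kappa\delta\sqrt N$.

The identity $\psi(x+h)=\psi(x)+xh+\psi(h)+x\psi(h)+\psi(x)(e^h-1)$ gives

$$
|\psi(x+h)-\psi(x)-xh-h^2/2|\le2|h|\{x^2+h^2+\psi(x)\}\qquad(|h|\le1).
$$

Thus, if $\Delta$ satisfies (A.3) and $H$ is flat,

$$
\Big|K(\Delta+H)-K(\Delta)-\langle\Delta,H\rangle_\mu-\tfrac12\|H\|_\mu^2\Big|\le\kappa\delta N. \tag{A.5}
$$

### A.2. Two Lemmas

**Lemma 1.** We have $z=O_p(N)$, and $Z$ is flat.

*Proof.* For fixed $H$, $\operatorname{Var}\langle E^A,H\rangle=\|H\|_\mu^2$. Expanding $Z$ in a $\mu$-orthonormal basis of $T$ gives $\mathbb Ez=\dim T\le(q+1)N$. Hence $z=O_p(N)$ and $\|Z\|\le\kappa\sqrt N$.

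Every $H\in T$ equals $\Pi H+(I-\Pi)HP$. By (A.4) and the Cauchy–Schwarz inequality, $\|H\|_{\max}\le\rho\|H\|_\mu$ on $T$, for a nonrandom $\rho=m^{-1/2+o(1)}$. Let $H^{ij}\in T$ represent evaluation at $(i,j)$, so that $\langle H^{ij},H\rangle_\mu=H_{ij}$ on $T$. Then

$$
\|H^{ij}\|_\mu\le\rho,\qquad \|H^{ij}\|_{\max}\le\rho^2,\qquad Z_{ij}=\langle E^A,H^{ij}\rangle .
$$

Take $s=m^{7/8}$, so that $s\rho^2\le1$ eventually. Since $\psi(x)\le x^2$ on $[-1,1]$, the Poisson moment generating function gives

$$
\mathbb E\exp(\pm sZ_{ij})=\exp K(\pm sH^{ij})\le\exp(s^2\rho^2).
$$

By (1), $\ln(2np)=O(m^{3/4})$. Summing over entries and signs and applying Jensen's inequality yields $\mathbb E\|Z\|_{\max}\le s^{-1}\ln(2np)+s\rho^2\le\kappa\delta$. ∎

The next lemma says that a fit can be moved in any flat tangent direction, whatever its extra factors are.

**Lemma 2.** Let $k\ge q$, let $\Delta\in\mathcal D_k$ satisfy (A.3), and let $Y\in T$ be flat. Then there is an $H$ such that $\Delta+H\in\mathcal D_k$ and $H-Y$ is negligible.

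*Proof.* We add $Y$ by a row operation and a column operation, and then restore the entrywise bound.

By (A.4), $YP$ and $Y'=Y(I-P)$ are flat. Since $Y\in T$, we have $\Pi Y'=Y'$. Starting from $M_0=M^*+\Delta$, set

$$
\begin{aligned}
M_1&=(I+YS^+)M_0=M_0+YP+YS^+\Delta,\\
M_2&=M_1+(I-J)Y'+JM_1S^+Y'=M_1+Y'+J(M_1-M^*)S^+Y'.
\end{aligned}
$$

Both are $k$-factor matrices, because $I+YS^+$ fixes $\mathbf 1$ and $JM_2=JM_1(I+S^+Y')$. For any $n\times p$ matrices $Q$ and $Q'$, (A.4) gives

$$
\|QS^+Q'\|_{\max}\le\kappa\|Q\|_{\max}\|Q'\|_{\max},\qquad\|QS^+Q'\|\le\kappa\|Q\|\|Q'\|/\sqrt{np}.
$$

As $N/\sqrt{np}\le\sqrt{2N/m}$, the remainders $YS^+\Delta$ and $J(M_1-M^*)S^+Y'$ are negligible. Hence $M_2-M_0-Y$ is negligible.

Now put $\eta=\|M_2-M_0\|_{\max}\le\kappa\delta$, $\varepsilon=\eta/(1+\eta)$, and $R=M_2-M^*$. Then $\|R\|_{\max}\le\kappa$ and $\|R\|\le\kappa\sqrt N$. Define

$$
M_3=\{(1-\varepsilon)I+\varepsilon\Pi\}M_2=(1-\varepsilon)M_2+\varepsilon M^*+\varepsilon\Pi R.
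$$

This is a $k$-factor matrix, and $M_3-M_2=-\varepsilon(I-\Pi)R$ is negligible. Since $(1-\varepsilon)(\tau+\eta)+\varepsilon(\tau-1)=\tau$, the entries in column $j$ of $M_3$ are bounded by $\tau+e_j$, where

$$
e_j=\varepsilon\max_i|(\Pi R)_{ij}|\le\frac{\kappa\delta}{n}\sum_i|R_{ij}|.
$$

Multiplying each column $j$ by $\tau/(\tau+e_j)$ gives a matrix $M_4\in\mathcal M_k$, and changes the entries of that column by at most $e_j$. We have $\max_je_j\le\kappa\delta$ and $n\sum_je_j^2\le\kappa\delta^2\|R\|^2$, so $M_4-M_3$ is negligible. Take $H=M_4-M_0$. ∎

### A.3. Proof of Proposition 1

Let $k\ge q$. Then $\tilde G_k\ge0$ because $0\in\mathcal D_k$. Given $X$, the matrix $\tilde\Delta_k$ is fixed, and

$$
g^A(\tilde\Delta_k)-g^B(\tilde\Delta_k)=\langle X^A-X^B,\tilde\Delta_k\rangle
$$

has mean zero. By (A.3) and $\|X\|\le\kappa\sqrt{np}$, its conditional variance is

$$
\sum_{i,j}x_{ij}(\tilde\Delta_k)_{ij}^2\le2\tau\|X\|\|\tilde\Delta_k\|\le\kappa N^{3/2}.
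$$

The difference is therefore $o_p(N)$, and $\tilde G_k=2g^A(\tilde\Delta_k)+o_p(N)\le2G_k+o_p(N)$.

Let $k<q$. The matrix $J\hat M^k$ has rank less than $q$, while the $q$th singular value of $S$ is at least $\sqrt{c_0np}$. Hence $\|\tilde\Delta_k\|^2\ge\|J\hat M^k-S\|^2\ge c_0np$, and (A.2) gives the claim. ∎

### A.4. Proof of Proposition 2

Given $X^A$, the variable $\langle E^B,\Delta_k\rangle$ has mean zero and variance $\|\Delta_k\|_\mu^2$. Thus

$$
d_k=\langle E^A,\Delta_k\rangle+O_p(\|\Delta_k\|_\mu). \tag{A.6}
$$

For $k\ge q$, the remainder is $o_p(N)$ by (A.3).

*Perturbation along $Z$.* Let $k\ge q$, let $\Delta\in\mathcal D_k$ satisfy $g^A(\Delta)\ge0$, and let $|t|\le1$. Apply Lemma 2 with $Y=tZ$, and expand the right side of $G_k\ge g^A(\Delta+H)$ by (A.5).

Elements of $T$ have rank at most $2q+1$, and $H$ is a difference of two elements of $\mathcal D_k$. So the negligible matrix $H-tZ$ has bounded rank. By (A.1) and the Cauchy–Schwarz inequality, replacing $H$ by $tZ$ in the expansion costs at most $\kappa\delta N$. We obtain

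$$
G_k\ge g^A(\Delta)+t\{z-\langle Z,\Delta\rangle_\mu\}-t^2z/2-\kappa\delta N. \tag{A.7}
$$

Taking $\Delta=\Delta_k$ and $t=\pm\sqrt\delta$ gives $|z-\langle Z,\Delta_k\rangle_\mu|\le\kappa\sqrt\delta\,N$. Therefore

$$
\langle Z,\Delta_k\rangle_\mu=z+o_p(N)\qquad(k\ge q). \tag{A.8}
$$

*Part (a).* Let the columns of $U$ and $V$ be orthonormal bases of the column spaces of $F$ and $L$. The $q\times q$ matrix $\Sigma=U^\top(S+J\Delta_q)V$ has smallest singular value at least

$$
\sqrt{c_0np}-\|\Delta_q\|\ge\tfrac12\sqrt{c_0np}.
$$

Since $S+J\Delta_q$ has rank at most $q$, the Schur complement of $\Sigma$ vanishes. That is,

$$
S+J\Delta_q=(S+J\Delta_q)V\Sigma^{-1}U^\top(S+J\Delta_q).
$$

Multiplying by $I-\Pi$ on the left and $I-P$ on the right gives

$$
Q:=(I-\Pi)\Delta_q(I-P)=(I-\Pi)\Delta_qV\Sigma^{-1}U^\top\Delta_q(I-P).
$$

So $Q$ has rank at most $q$, and $\|Q\|\le\kappa N/\sqrt{np}\le\kappa\sqrt{N/m}$. Because $\Delta_q-Q\in T$, (2), (A.1), and (A.8) yield

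$$
\langle E^A,\Delta_q\rangle=\langle Z,\Delta_q\rangle_\mu+\langle E^A,Q\rangle-\langle Z,Q\rangle_\mu=z+o_p(N).
$$

Part (a) follows from (A.6) and Lemma 1.

*Part (b).* By (A.5) with $H=-Z$, and by (A.8),

$$
0\le K(\Delta_k-Z)=K(\Delta_k)-z/2+o_p(N).
$$

Hence (A.6) gives $d_k=G_k+K(\Delta_k)+o_p(N)\ge G_k+z/2-o_p(N)$.

For the second claim, note that $\|M^*\|^2=n\sum_j(\alpha_j^2+\|l_j\|^2)\le C_0np$. At least half of all cells therefore have $|M^*_{ij}|\le\sqrt{2C_0}$. By averaging, some single row or column contains a nonrandom set $\mathcal I$ of at least $N/4$ such cells.

Define $W_{ij}=-1$ if $(i,j)\in\mathcal I$ and $x^A_{ij}=0$, and $W_{ij}=0$ otherwise. Then $W$ has rank at most one, so $W\in\mathcal D_k$ by (R3) and $k>q$. Direct calculation gives

$$
g^A(W)=(1-e^{-1})\sum_{(i,j)\in\mathcal I}\mu_{ij}\,1\{x^A_{ij}=0\}.
$$

The summands are independent and uniformly bounded, with means bounded away from zero. By Chebyshev's inequality, $g^A(W)\ge2cN$ for a constant $c>0$. Also $|\langle Z,W\rangle_\mu|\le\kappa\delta N$, because $Z$ is flat and $|\mathcal I|\le N$. Now (A.7) with $\Delta=W$ and $t=1$ gives $G_k\ge z/2+cN$.

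*Part (c).* Let $\Delta^\circ$ be a nonrandom minimizer of $K$ on the compact set $\mathcal D_k$. Adding $g^A(\Delta_k)\ge g^A(\Delta^\circ)$ and $K(\Delta_k)\ge K(\Delta^\circ)$ gives

$$
\langle E^A,\Delta_k\rangle\ge\langle E^A,\Delta^\circ\rangle=O_p(\|\Delta^\circ\|_\mu).
$$

Every element of $\mathcal D_k$ has $\mu$-norm at most $\kappa\sqrt{np}\le\kappa N$, so (A.6) gives $d_k\ge-\kappa N$. ∎

### A.5. Proof of Theorem 1

Write $f=f(n,p)$. The value of the criterion at $q$ minus its value at $k$ is

$$
D_k=\tilde G_q-\tilde G_k+f\,(d_k-d_q).
$$

For $k<q$, Propositions 1 and 2 give $D_k\ge np/\kappa-\kappa(1+f)N$. This is positive with probability tending to one, since $(1+f)N/(np)=O(m^{-\gamma})$.

For $k>q$, put $\Gamma=G_k-z/2$. Proposition 2 gives $\Gamma\ge cN$ and $d_k-d_q\ge\Gamma-o_p(N)\ge\Gamma/2$. Proposition 1 gives $\tilde G_k-\tilde G_q\le2\Gamma+z+o_p(N)$. Hence, once $f>4$,

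$$
D_k\ge(f/2-2)\,cN-O_p(N).
$$

This is positive with probability tending to one, since $f\to\infty$. A union bound over the finite candidate set completes the proof. ∎
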